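# Fair Compensation with Approximate Efficiency and Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm assigns $n\ge2$ workers to tasks and pays them out of the resulting output. Stovall (2021) proved that efficiency, symmetry, and group productivity monotonicity force equal pay. We drop symmetry and relax the other two axioms: at least a fraction $\alpha$ of output is paid out, and each worker keeps at least a fraction $\beta$ of her pay when productivities rise. Let $\varepsilon=1-\alpha\beta$. We show that across problems with the same workers, tasks, and output, the share of output paid to any group varies by at most $(\lfloor\log_2n\rfloor+2)\varepsilon$. When tasks outnumber workers, this constant is the best possible for every $n$. The case $\varepsilon=0$ classifies all efficient monotone rules and contains Stovall's theorem. With symmetry, the logarithm disappears: every group's share is within $\varepsilon$ of its egalitarian share. If a worker who is at least as productive as another in every task is never paid less, then everyone receives at least $1-2\sqrt\varepsilon$ times an equal share. Under that condition and $\beta=1$, we find the exact guarantee for groups of every size.

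## 1 Introduction

How much freedom does a firm have in setting pay if nobody is to lose from gains in productivity? Stovall (2021) studied this question in a model where a firm knows what each worker can produce in each task, chooses an output-maximizing assignment, and divides the proceeds. His Theorem 1 says that three axioms leave no freedom at all. If all output is paid out (Efficiency), identical workers are paid alike (Symmetry), and no pay falls when productivities rise (Group Productivity Monotonicity), then output must be divided equally.

A firm may accept these principles without meeting them exactly. For example, consider a medical partnership that assigns doctors to clinics. It may hold back a small and variable part of its revenue, tolerate small pay cuts after a reassignment, and favor its founding partners. Must its pay still be nearly unrelated to who produces what? An exact characterization cannot tell us, because small departures from the axioms might accumulate as the firm grows.

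We determine how far they accumulate. Suppose that a firm with $n\ge2$ workers always pays out at least a fraction $\alpha$ of output, and that each worker keeps at least a fraction $\beta$ of her pay when productivities rise. Put $\varepsilon=1-\alpha\beta$. We show that among such rules:

- The share of output paid to any group is determined by total output, up to an error of $(\lfloor\log_2n\rfloor+2)\varepsilon$ (Theorem 1). No symmetry is assumed.
- This error is attained for all sufficiently small $\varepsilon$, provided that there is a spare task or $n$ is not a power of two. In every case the bound, capped at one, is within $2\varepsilon$ of the worst error (Theorem 2).
- Under Symmetry, every group's share is within $\varepsilon$ of its egalitarian share. This is attained whenever $\varepsilon\le1-1/n$ (Theorem 3).
- Under the stronger axiom of Order Preservation, every worker receives at least $1-2\sqrt\varepsilon$ times an equal share. We give a guarantee for each group size, and it is exact when $\beta=1$ (Theorem 4).

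At $\varepsilon=0$, Theorem 1 shows that Efficiency and Group Productivity Monotonicity characterize the rules that divide output along a monotone path (Corollary 1). Stovall's theorem follows, with Symmetry needed at only one problem for each level of output. We also characterize equal division by Efficiency, Order Preservation, and the part of monotonicity that protects an improving worker's colleagues (Theorem 5).

The closest work is Stovall (2021), and we know of no later strengthening of his theorem. We use his model and two devices from his proof: erasing the productivities that an optimal assignment does not use, and then raising productivities until workers are identical. He observes that his results adapt to a firm that pays out exactly a fixed fraction of output. Here the fraction may vary with the problem. We do not revisit his characterizations of the Shapley Value and Individual Contribution rules.

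Monotonicity leads to egalitarian or monotone path solutions in other settings, including bargaining (Kalai, 1977; Thomson and Myerson, 1980) and production economies (Chen and Maskin, 1999). Stovall (2014) studies monotone path rules for claims problems. Relaxing budget balance to make room for a monotonicity axiom is familiar from cost sharing (Immorlica, Mahdian, and Mirrokni, 2008).

Two further ideas in our proofs are borrowed. Splitting a worker's output between her and her task comes from assignment duality (Shapley and Shubik, 1971). The cyclic shifts by powers of two in Lemma 3 adapt the gossip scheme of Knödel (1975). To obtain the exact constant, we must also accommodate prescribed first and last assignments, which is the content of Proposition 1.

## 2 Framework

For vectors and matrices, $\geqq$ denotes entrywise weak inequality. For a vector $x$ indexed by workers and a group $S$ of workers, $x_S$ denotes the *sum* $\sum_{i\in S}x_i$.

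### 2.1 Definitions

Fix a set $I$ of $n\ge2$ workers and a finite set $T$ of at least $n$ tasks. None of our axioms compares firms with different workers or tasks, so the results apply to each pair $(I,T)$ separately. Throughout,
$$k=\lfloor\log_2n\rfloor,\qquad \kappa=k+2.$$

A *problem* is a matrix $p\in\mathbb R_+^{I\times T}$, where $p_i^t$ is the output of worker $i$ in task $t$. Row $i$ is denoted $p_i$, and its smallest and largest entries are $p_i^{\min}$ and $p_i^{\max}$. An *assignment* is an injection $a:I\to T$. The *output* of $p$ is
$$y(p)=\max_a\sum_{i\in I}p_i^{a(i)},$$
and an assignment attaining the maximum is *optimal*.

A *partial assignment* is a set of worker–task pairs in which no worker or task is repeated. Its *value* is the sum of the corresponding entries of $p$. This is at most $y(p)$, since a partial assignment can be completed.

A *rule* $R$ gives each problem a pay vector $R(p)\in\mathbb R_+^I$ with $R_I(p)\le y(p)$.

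### 2.2 Compensation Problems and Plans

A *plan* for a group $J\subseteq I$ is a pair $(a,x)$, where $a:J\to T$ is injective and $x\in\mathbb R_+^J$. Its *total* is $x_J$. For $J=I$, let $D(a,x)$ be the problem with entry $x_i$ in position $(i,a(i))$ and zeros elsewhere. Its output is $x_I$.

If $a$ is optimal for $p$ and $x_i=p_i^{a(i)}$, we call $d=D(a,x)$ a *skeleton* of $p$. Then $d\leqq p$ and $y(d)=y(p)$.

A *move* between plans $(a,x)$ and $(a',x')$ for $J$ is a vector $v\in\mathbb R_+^T$ that vanishes outside $a(J)\cap a'(J)$ and satisfies
$$x_i-v_{a(i)}=x_i'-v_{a'(i)}\ge0\qquad\text{for every }i\in J.\tag{1}$$
We think of worker $i$ as leaving $v_{a(i)}$ at her old task and *picking up* $v_{a'(i)}$ at her new one. Moves are reversible. The zero vector is a move from $(a,x)$ to $(a',x)$ for any $a'$.

**Proposition 1.** *Any two plans for $I$ with the same total are joined by a sequence of at most $k+1$ moves.*

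The proof is in Appendix A.1.

## 3 Main Results

Fix $\alpha,\beta\in(0,1]$ and put $\varepsilon=1-\alpha\beta$. Two axioms are maintained throughout this section.

**$\alpha$-Efficiency.** For every $p$, we have $R_I(p)\ge\alpha\,y(p)$.

**$\beta$-Monotonicity.** If $p\geqq q$, then $R(p)\geqq\beta R(q)$.

We call a rule *admissible* if it satisfies both. The cases $\alpha=1$ and $\beta=1$ are Stovall's **Efficiency** and **Group Productivity Monotonicity**, respectively.

The first lemma limits the effect of productivity gains that leave output unchanged.

**Lemma 1.** *Let $R$ be admissible. If $d\leqq p$ and $y(d)=y(p)=c$, then for every $S\subseteq I$,*
$$\beta R_S(d)\le R_S(p)\le\beta R_S(d)+\varepsilon c.$$

*Proof.* The first inequality follows from $\beta$-Monotonicity. For the second,
$$R_S(p)\le c-R_{I\setminus S}(p)\le c-\beta R_{I\setminus S}(d)\le c-\beta\bigl(\alpha c-R_S(d)\bigr).\qquad\blacksquare$$

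The second lemma lets us build examples for all $(\alpha,\beta)$ from exactly monotone ones.

**Lemma 2.** *Let $Q$ satisfy $(1-\varepsilon)$-Efficiency and Group Productivity Monotonicity. Put $\rho(p)=\max\{1,\alpha y(p)/Q_I(p)\}$ if $y(p)>0$, and $\rho(p)=1$ otherwise. Then $R(p)=\rho(p)Q(p)$ is an admissible rule.*

*Proof.* We have $R_I(p)=\max\{Q_I(p),\alpha y(p)\}\in[\alpha y(p),y(p)]$. Also $1\le\rho\le1/\beta$. Hence $p\geqq q$ implies $R(p)\geqq Q(p)\geqq Q(q)\geqq\beta R(q)$. ∎

We call $R$ the *rescaling* of $Q$.

### 3.1 The Monotone Path Rules

Our first family of rules uses no information about a problem except its output.

**Monotone Path Rule.** Let $g:\mathbb R_+\to\mathbb R_+^I$ be nondecreasing in every coordinate, with $g_I(c)=c$ for every $c$. The associated rule pays $g(y(p))$.

Every admissible rule is approximately of this form.

**Theorem 1.** *Let $R$ be admissible.*

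*(i) If $y(p)=y(q)=c$, then for every $S\subseteq I$,*
$$|R_S(p)-R_S(q)|\le(\lfloor\log_2n\rfloor+2)\,\varepsilon c.$$

*(ii) There is a Monotone Path rule $P$ such that, for every $p$ and every $S\subseteq I$,*
$$|R_S(p)-P_S(p)|\le(\lfloor\log_2n\rfloor+2)\,\varepsilon\,y(p).$$

*Proof.* Suppose first that $v$ is a move between plans $(a,x)$ and $(a',x')$ for $I$ with total $c$. Write $d=D(a,x)$ and $d'=D(a',x')$. Let $u_i$ be the common value in (1), and define $w_i^t=u_i+v_t$. Then $w\geqq d$ and $w\geqq d'$. Under $w$, no assignment yields more than $\sum_iu_i+\sum_tv_t=c$, so $y(w)=c$.

By Lemma 1, both $\beta R_S(d)$ and $\beta R_S(d')$ lie in $[R_S(w)-\varepsilon c,R_S(w)]$. They therefore differ by at most $\varepsilon c$. Proposition 1 now gives
$$|\beta R_S(d)-\beta R_S(d')|\le(k+1)\varepsilon c\tag{2}$$
for the matrices $d,d'$ of *any* two plans with total $c$.

To prove (i), let $d$ and $d'$ be skeletons of $p$ and $q$. By Lemma 1, both $R_S(p)-\beta R_S(d)$ and $R_S(q)-\beta R_S(d')$ lie in $[0,\varepsilon c]$. Together with (2), this gives the bound $(k+2)\varepsilon c$.

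To prove (ii), fix the matrix $d^0$ of a plan with total one, and define
$$h_i(c)=\beta\sup_{0\le c'\le c}R_i(c'd^0).$$
Then $h$ is nondecreasing and $\beta R(cd^0)\leqq h(c)\leqq R(cd^0)$. In particular, $\alpha\beta c\le h_I(c)\le c$.

The closure of the range of $h$ is totally ordered by $\leqq$. On this set, $x\mapsto x_I$ is an order-preserving isometry for the $\ell_1$ distance. Its image is a closed, unbounded subset of $\mathbb R_+$ containing zero. Invert this map and interpolate linearly across the gaps in the image. The result is a nondecreasing $g$ with $g_I(c)=c$ and
$$g(c)\geqq g(h_I(c))=h(c)\geqq\beta R(cd^0).$$
Consequently,
$$\beta R_S(cd^0)\le g_S(c)\le c-\beta R_{I\setminus S}(cd^0)\le\beta R_S(cd^0)+\varepsilon c.$$
The argument for (i) now applies with $g_S(c)$ in place of $R_S(q)$ and $cd^0$ in place of $d'$. ∎

**Corollary 1.** *A rule satisfies Efficiency and Group Productivity Monotonicity if and only if it is a Monotone Path rule. If such a rule pays all workers equally whenever all entries of $p$ are equal, then it always pays them equally.*

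*Proof.* Monotone Path rules satisfy both axioms because $y$ is nondecreasing. The converse is Theorem 1(ii) with $\varepsilon=0$. For the last claim, evaluate the rule at the matrix with all entries $c/n$ to get $g_i(c)=c/n$. ∎

Thus Symmetry is not what makes pay insensitive to individual productivity in Stovall's theorem. The other two axioms already do that, and Symmetry selects the path.

To see how tight Theorem 1 is, let $V$ be the supremum of $R_S(p)-R_S(q)$ over all admissible rules $R$, groups $S$, and problems with $y(p)=y(q)=1$.

**Theorem 2.** *We have*
$$(\kappa-2)\min\{\varepsilon,1/\kappa\}\le V\le\kappa\min\{\varepsilon,1/\kappa\}.$$
*If $\varepsilon\le1/(n\kappa)$, and either $|T|>n$ or $n$ is not a power of two, then $V=\kappa\varepsilon$ and the supremum is attained.*

The proof is in Appendix A.2, where we also show that the condition on $|T|$ and $n$ cannot be dropped.

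The two bounds differ by at most $2\varepsilon$, and by a factor of at most three. Hence, along a sequence of firms, $V$ tends to zero if and only if $\varepsilon\log n$ does. With a thousand workers and $\varepsilon=0.01$, for instance, $V$ is between $0.09$ and $0.11$.

### 3.2 The Egalitarian Rule

We next ask how close a symmetric admissible rule must be to equal division.

**Egalitarian Rule.** For every $p$ and $i$, $E_i(p)=y(p)/n$.

The following two axioms are from Stovall (2021). The second implies the first, and both are preserved by rescaling.

**Symmetry.** If $p_i=p_j$, then $R_i(p)=R_j(p)$.

**Order Preservation.** If $p_i\geqq p_j$, then $R_i(p)\ge R_j(p)$.

**Theorem 3.** *Let $R$ be admissible and satisfy Symmetry. Then for every $p$ and every $S\subseteq I$,*
$$|R_S(p)-E_S(p)|\le\varepsilon\,y(p).$$
*If $\varepsilon\le1-1/n$, then some admissible rule satisfying Order Preservation attains this bound for a single worker at a problem with positive output.*

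*Proof.* Let $d$ be a skeleton of $p$ and put $c=y(p)$. Let $w$ be the problem in which every row is the sum of the rows of $d$. Then $w\geqq d$ and $y(w)=c$. By Symmetry, $R_J(w)\le|J|c/n$ for every group $J$. Lemma 1 gives
$$R_S(p)\le\beta R_S(d)+\varepsilon c\le R_S(w)+\varepsilon c\le\Bigl(\frac{|S|}n+\varepsilon\Bigr)c.$$
In the other direction, $R_S(p)\ge\beta R_S(d)$ and
$$\beta R_S(d)\ge\alpha\beta c-\beta R_{I\setminus S}(d)\ge(1-\varepsilon)c-R_{I\setminus S}(w)\ge\Bigl(\frac{|S|}n-\varepsilon\Bigr)c.\tag{3}$$

For the second claim, put $\gamma=n\varepsilon/(n-1)\le1$ and
$$Q_i(p)=\frac{1-\gamma}{n}\,y(p)+\frac\gamma n\bigl(p_i^{\max}+(n-1)p_i^{\min}\bigr).$$
Assigning $i$ to her best task shows that $p_i^{\max}+\sum_{j\ne i}p_j^{\min}\le y(p)$. Summing over $i$ gives $Q_I(p)\le y(p)$. Since $\sum_ip_i^{\max}\ge y(p)$, we also have
$$Q_I(p)\ge(1-\gamma+\gamma/n)\,y(p)=(1-\varepsilon)y(p).$$

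The rule $Q$ satisfies Group Productivity Monotonicity and Order Preservation, so its rescaling is admissible and satisfies Order Preservation. Let row $i$ of $p$ consist of ones and all other rows of zeros. Then $y(p)=Q_I(p)=1$, so rescaling has no effect at $p$, and $Q_i(p)=1/n+\varepsilon$. ∎

The proof uses Symmetry only at problems in which all workers are identical. Together, Theorems 2 and 3 show that this is enough to stop errors from growing with the firm.

### 3.3 The Wage Floor Rule

Theorem 3 guarantees nothing to an individual once $\varepsilon\ge1/n$. Order Preservation restores a guarantee. For $0\le r\le n-1$ and $1\le s\le n-1$, define
$$\lambda_r=\max\Bigl\{0,\frac1n-\frac{\varepsilon}{n-r}\Bigr\},\qquad L_s=\frac{s}{n-s}\max_{0\le r\le n-s}r\lambda_r.$$
Let $y_r(p)$ be the largest value of a partial assignment with at most $r$ pairs. The next rule pays a common floor plus a personal bonus, capped at an equal share.

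**Wage Floor Rule.** Put $\phi(p)=\max_{0\le r\le n-1}\lambda_ry_r(p)$. For every $p$ and $i$,
$$W_i(p)=\min\{y(p)/n,\ \phi(p)+p_i^{\max}\}.$$

**Theorem 4.**

*(i) If $R$ is admissible and satisfies Order Preservation, then $R_S(p)\ge L_{|S|}\,y(p)$ for every $p$ and every nonempty $S\subsetneq I$.*

*(ii) If $\beta=1$, then $W$ is admissible, satisfies Order Preservation, and attains each of these bounds at a problem with positive output.*

*(iii) For every $n\ge2$, we have $nL_1\ge1-2\sqrt\varepsilon$. For fixed $\varepsilon$, $nL_1\to(1-\sqrt\varepsilon)^2$ as $n\to\infty$.*

*Proof.* (i) Put $s=|S|$ and fix $r\le n-s$ with $\lambda_r>0$. Let $D(a,x)$ be a skeleton of $p$. Let $K$ consist of $r$ workers outside $S$ with the largest values of $x$, and put $Z=I\setminus(S\cup K)$. Obtain $d$ from the skeleton by setting the rows of $Z$ to zero. Then
$$y(d)=x_S+x_K\ge x_S+\frac r{n-s}\bigl(y(p)-x_S\bigr)\ge\frac r{n-s}\,y(p).$$

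The matrix $d$ is its own skeleton, and $S\cup Z$ has $n-r$ members. So (3) gives $\beta R_{S\cup Z}(d)\ge(n-r)\lambda_ry(d)$. By Order Preservation, every member of $S$ is paid at least as much at $d$ as every member of $Z$. Therefore
$$R_S(p)\ge\beta R_S(d)\ge s\lambda_ry(d)\ge\frac{s}{n-s}\,r\lambda_r\,y(p).$$
The resulting inequality is trivial when $\lambda_r=0$. Maximizing over $r$ proves (i).

(ii) The formula for $W$ gives Group Productivity Monotonicity, Order Preservation, and $W_I(p)\le y(p)$. It remains to check that $W_I(p)\ge(1-\varepsilon)y(p)$.

Let $D(a,x)$ be a skeleton of $p$, let $K$ be the set of workers paid exactly $y(p)/n$, and put $r=|K|$. We may assume $r<n$. Since $\phi(p)\ge\lambda_rx_K$ and $(n-r)\lambda_r\le1$,
$$W_I(p)\ge\frac rn\,y(p)+(n-r)\lambda_rx_K+x_{I\setminus K}\ge\Bigl(\frac rn+(n-r)\lambda_r\Bigr)y(p)\ge(1-\varepsilon)y(p).$$

Now let the rows of $S$ be zero and all other entries of $p$ be one. Then $y(p)=n-s$ and $y_r(p)=\min\{r,n-s\}$. Because $\lambda_r$ is nonincreasing in $r$, each member of $S$ receives $\phi(p)=\max_{r\le n-s}r\lambda_r$. Thus $W_S(p)=L_s\,y(p)$.

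(iii) Substituting $\ell=n-r$ gives
$$nL_1=\max_{1\le\ell\le n}\Bigl(1-\frac{\ell-1}{n-1}\Bigr)\max\Bigl\{0,1-\frac{n\varepsilon}{\ell}\Bigr\}.$$
This equals one if $\varepsilon=0$. Otherwise it converges to $\max_{\varepsilon\le\xi\le1}(1-\xi)(1-\varepsilon/\xi)=(1-\sqrt\varepsilon)^2$.

For the inequality, we may assume $0<\varepsilon\le1/4$. Put $\sigma=n\sqrt\varepsilon$ and $\ell=\lceil\sigma\rceil$. Then $1\le\ell\le n-1$, so $\ell(n-\ell)\ge n-1$. Since $(\ell-\sigma)^2\le1$,
$$n(1-nL_1)\le\frac{n(\ell-1)}{n-1}+\frac{\sigma^2}{\ell}=2\sigma+\frac{(\ell-\sigma)^2}{\ell}-\frac{n-\ell}{n-1}\le2\sigma.\qquad\blacksquare$$

For example, suppose the firm may retain up to one percent of output, and that its rule satisfies Group Productivity Monotonicity and Order Preservation. Then even a worker who can produce nothing must receive 80 percent of an equal share, whatever the size of the firm. In large firms the exact guarantee approaches 81 percent.

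## 4 Other Rules and Axioms

This section looks more closely at the role of Order Preservation. Table 1 collects the bounds obtained so far.

| Additional axiom | Conclusion, as a share of output | The bound is attained when |
|---|---|---|
| None | At fixed output, a group's pay varies by at most $\kappa\varepsilon$ | $\varepsilon\le1/(n\kappa)$, and there is a spare task or $n$ is not a power of two |
| Symmetry | A group's pay is within $\varepsilon$ of its egalitarian pay | $\varepsilon\le1-1/n$ |
| Order Preservation | A group of size $s<n$ receives at least $L_s$ | $\beta=1$ |

**Table 1: Summary of bounds for admissible rules.**

### 4.1 Other Compensation Rules

**Example 1. Symmetry cannot replace Order Preservation in Theorem 4.** Let $Q_i(p)$ be $1/n$ times the output obtained when row $i$ is set to zero. This rule satisfies Symmetry and Group Productivity Monotonicity. If $D(a,x)$ is a skeleton of $p$, then $Q_i(p)\ge(y(p)-x_i)/n$, so $Q_I(p)\ge(1-1/n)y(p)$. The rescaling of $Q$ is therefore admissible whenever $\varepsilon\ge1/n$. Yet it pays nothing to a worker who is the only productive member of the firm.

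### 4.2 Other Axioms

Group Productivity Monotonicity protects both a worker who improves and her colleagues. Stovall attributes the strength of the axiom to the second protection, which we now isolate.

**Colleague Monotonicity.** If $p\geqq q$ and the two problems agree outside row $j$, then $R_i(p)\ge R_i(q)$ for every $i\ne j$.

**Example 2. Efficiency, Symmetry, and Colleague Monotonicity allow unequal pay.** The rule
$$R_i(p)=\frac1n\Bigl(y(p)-\sum_{j\in I}p_j^{\min}\Bigr)+\frac1{n-1}\sum_{j\ne i}p_j^{\min}$$
satisfies all three axioms and differs from $E$.

This rule can pay a more productive worker less. The next theorem shows that every efficient, colleague monotone rule other than $E$ must violate Order Preservation.

**Theorem 5.** *A rule satisfies Efficiency, Order Preservation, and Colleague Monotonicity if and only if it is the Egalitarian rule.*

*Proof.* The rule $E$ satisfies the axioms. Conversely, let $R$ satisfy them. Fix $d=D(a,x)$ and put $c=x_I$. Consider the problems $q\geqq d$ with $y(q)=c$, and call such a problem *equal* if $R$ pays everyone $c/n$ there. Since every problem has a skeleton, it suffices to show that all of them are equal.

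Suppose we raise row $j$ of an equal problem without changing output. Then every colleague of $j$ receives at least $c/n$. If the new row dominates some other row, then $j$ also receives at least $c/n$, so the new problem is equal.

Likewise, suppose we lower row $j$ of an equal problem without changing output. Then every colleague receives at most $c/n$. If the new row is dominated by some other row, then the same holds for $j$, and by Efficiency the new problem is equal.

*Step 1: $d$ is equal.* The matrix $w$ whose rows all equal the sum of the rows of $d$ is equal, by Order Preservation and Efficiency. Fix $j$. Lower the rows of $w$ to those of $d$ one at a time, with row $j$ last. Before the last step, each lowered row is dominated by row $j$, so the problem stays equal. After the last step, everyone except possibly $j$ receives at most $c/n$. Since $j$ was arbitrary, Efficiency shows that $d$ is equal.

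*Step 2: $q$ is equal if it differs from $d$ only in row $j$.* Put $v_t=\sum_{l\ne j}d_l^t$. Reassign $j$ to task $t$, giving $a(j)$ to the displaced worker if there is one. As $y(q)=c$, this shows that $q_j^t\le x_j+v_t$.

Let $\bar q$ be $d$ with row $j$ replaced by $(x_j+v_t)_{t\in T}$. Its output is $x_j+\sum_tv_t=c$, and its row $j$ dominates every other row. Hence $\bar q$ is equal. For $i\ne j$,
$$c/n=R_i(d)\le R_i(q)\le R_i(\bar q)=c/n,$$
so $q$ is equal by Efficiency.

*Step 3: every $q$ is equal.* Use induction on the number of rows in which $q$ differs from $d$. Suppose it differs in two rows, $j$ and $l$. By induction, $q$ is obtained by raising row $j$ of an equal problem, and also by raising row $l$ of an equal problem. Thus everyone receives at least $c/n$, and $q$ is equal. ∎

## 5 Discussion

The bounds separate two effects of relaxing the axioms. Without Symmetry, the latitude in a group's share grows with the firm, but only logarithmically. With Order Preservation, the latitude in a group's share is at most $\varepsilon$, while an individual's proportional shortfall in a large firm can be of the larger order $\sqrt\varepsilon$.

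Two quantitative questions remain. Outside the cases of equality in Theorem 2, we have located $V$ only to within $2\varepsilon$. Also, the guarantees in Theorem 4 hold for every $\beta$, but we have shown them to be exact only for $\beta=1$.

Finally, the proofs use the full domain of nonnegative productivity matrices. If some workers are barred from some tasks, fewer moves are available, and it would be useful to know how the best constant depends on the pattern of eligibility.

## Appendix

## A Proofs for Selected Results

### A.1 Proof of Proposition 1

We first treat groups of at most $2^k$ workers, with some freedom in the initial assignment.

**Lemma 3.** *Let $J\subseteq I$ satisfy $1\le|J|\le2^k$, and let $b:J\to T$ be injective. There is a bijection $b^0:J\to b(J)$, equal to $b$ if $|J|<2^k$, with the following property. For all $x,x'\in\mathbb R_+^J$ with $x_J=x'_J$, there is a sequence of $k$ moves from $(b^0,x)$ to $(b,x')$ such that:*

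*(i) every plan in the sequence uses exactly the tasks $b(J)$; and*

*(ii) no worker $j$ with $x'_j\le x_j$ picks up a positive amount in the last move.*

*Proof.* Put $r=|J|$ and identify $J$ with the integers modulo $r$. Define $\sigma_h=\min\{r,2^h-1\}$ for $0\le h\le k$, and $s_h=\sigma_h-\sigma_{h-1}$ for $h\ge1$. Since $0\le s_h\le\sigma_{h-1}+1$, induction shows that every integer in $[0,\sigma_h]$ is a subset sum of $s_1,\dots,s_h$. As $\sigma_k\ge r-1$, we can choose for all $i,j\in J$ a set $H_{ij}\subseteq\{1,\dots,k\}$ with
$$\sum_{h\in H_{ij}}s_h\equiv j-i\pmod r,\qquad H_{ii}=\emptyset.$$

Define $a_h(l)=b(l+\sigma_k-\sigma_h)$ and $b^0=a_0$. Then $a_k=b$ and
$$a_h(l+s_h)=a_{h-1}(l).\tag{4}$$
If $r<2^k$, then $\sigma_k=r$ and so $b^0=b$.

Choose a nonnegative matrix $(\pi_{ij})$ with row sums $x_i$, column sums $x'_j$, and $\pi_{jj}=\min\{x_j,x'_j\}$. One exists because, once the diagonal is fixed, the remaining supplies and demands have equal totals and disjoint supports.

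Regard $\pi_{ij}$ as a parcel that starts with worker $i$. At step $h$, it advances by $s_h$ if $h\in H_{ij}$, and otherwise stays where it is. After step $k$ it is with worker $j$. Let $x^h_l$ be the total held by $l$ after step $h$, so that $x^0=x$ and $x^k=x'$.

For step $h$, let $v_{a_{h-1}(l)}$ be the total of the parcels with $h\in H_{ij}$ that $l$ holds before the step. Let $v$ vanish outside $b(J)$. By (4), both $x_l^{h-1}-v_{a_{h-1}(l)}$ and $x_l^h-v_{a_h(l)}$ equal the total of the parcels at $l$ with $h\notin H_{ij}$. So $v$ is a move from $(a_{h-1},x^{h-1})$ to $(a_h,x^h)$, and (i) holds.

In the last move, worker $j$ picks up only parcels $\pi_{ij}$ with $i\ne j$. If $x'_j\le x_j$, these are all zero, which proves (ii). ∎

Now let $(a,x)$ and $(b,x')$ be plans for $I$ with the same total. If $n=2$, apply Lemma 3 with $J=I$, preceded by the zero move from $(a,x)$ to $(b^0,x)$. So assume $n\ge3$, and put $e=x-x'$. Note that $e_I=0$.

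*Step 1: splitting the workers.* We claim that $I$ can be partitioned into a singleton $\{i\}$ and nonempty sets $B,C$, each of size at most $2^k-1$, with $e_Be_C\ge0$.

Put $r=\lfloor n/2\rfloor\le2^k-1$. If $n$ is even, add a fictitious worker whose entry of $e$ is zero; in this case $r\ge2$. Identify the workers with the integers modulo $2r+1$, and define
$$U_h=\{hr+1,\dots,hr+r\},$$
with $h$ also taken modulo $2r+1$. The sets $U_h$ and $U_{h+1}$ are disjoint and omit exactly one worker. The sums $e_{U_h}$ cannot alternate between negative and nonnegative around a cycle of odd length. Hence $e_Be_C\ge0$ for some $B=U_h$ and $C=U_{h+1}$.

This proves the claim for odd $n$. For even $n$, if the fictitious worker lies in $B$ or $C$, delete her. If she is the omitted worker, then $e_B+e_C=0$, so both sums vanish. In that case delete her and remove any one worker from $B$ to serve as $i$. Since $e_C=0$, the claim again holds.

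Moves are reversible, and exchanging the two plans changes the sign of $e$. We may therefore assume $e_B\le0$ and $e_C\le0$. Put $t=a(i)$. After exchanging the names $B$ and $C$ if necessary, we may also assume $t\notin b(C)$.

*Step 2: balancing the two sides.* Choose a worker $j\in B$ and an assignment $\tilde b$ as follows.

- *Case 1: $t\in b(B)$.* Take $j$ with $b(j)=t$, and let $\tilde b=b$.
- *Case 2: $t\notin b(B)$.* Take $j$ maximizing $e_j$ over $B$. Let $\tilde b(j)=t$, $\tilde b(i)=b(j)$, and $\tilde b=b$ elsewhere. This is injective because $t\notin b(I\setminus\{i\})$.

In both cases $\tilde b(j)=t$. Put $\mu=-e_B$. Then
$$0\le\mu\le-e_B-e_C=e_i\le x_i.$$
Obtain $\tilde x$ from $x$ by transferring $\mu$ from $i$ to $j$. The vectors $\tilde x$ and $x'$ have equal totals on $B$, and hence also on $C\cup\{i\}$.

*Step 3: constructing the moves.* Apply Lemma 3 separately to $B$ and $C\cup\{i\}$, using the restrictions of $\tilde b$, $\tilde x$, and $x'$. The two sequences involve disjoint workers and disjoint tasks. Adding their moves step by step gives $k$ moves from some plan $(b^0,\tilde x)$ for $I$ to $(\tilde b,x')$.

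Since $|B|<2^k$, we have $b^0(j)=\tilde b(j)=t=a(i)$. Thus the vector with entry $\mu$ at $t$ and zeros elsewhere is a move from $(a,x)$ to $(b^0,\tilde x)$. We have joined $(a,x)$ to $(\tilde b,x')$ in $k+1$ moves, which settles Case 1.

In Case 2, $e_j\ge e_B/|B|\ge e_B$, so
$$\tilde x_j-x'_j=e_j-e_B\ge0,\qquad\tilde x_i-x'_i=-e_C\ge0.$$
By Lemma 3(ii), neither $i$ nor $j$ picks up anything in the last move $v$. Hence $v$ vanishes outside $\tilde b(I\setminus\{i,j\})=b(I\setminus\{i,j\})$. It follows that $v_{b(l)}=v_{\tilde b(l)}$ for every $l\in I$. So the same $v$ is a move from the preceding plan to $(b,x')$. ∎

### A.2 Proof of Theorem 2

The upper bound follows from Theorem 1(i) and the fact that $V\le1$. For the lower bounds, we construct a rule that pays one worker according to how concentrated production can be.

Fix a task $\tau$, and call a worker–task pair *ordinary* if its task is not $\tau$. For $1\le j\le\kappa$, let $m_j(p)$ be the largest value of a partial assignment with at most $2^{j-1}-1$ ordinary pairs. Define
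$$z_0(p)=\min_{i\in I}p_i^\tau,\qquad z_j(p)=\max\{m_j(p),\,y(p)/n\}\quad(1\le j\le\kappa).$$
Each $z_j$ is nondecreasing and lies between $0$ and $y$. Since $2^{\kappa-1}-1\ge n$, we have $z_\kappa=y$.

**Lemma 4.** *If $p\leqq q$ and $0\le j<\kappa$, then $z_j(q)\le z_{j+1}(p)+y(q)-y(p)$.*

*Proof.* Let $a$ be optimal for $p$.

Suppose $j=0$. Let $i$ be the worker that $a$ assigns to $\tau$ or, if there is none, a worker who produces least under $a$. In either case $p_i^{a(i)}\le z_1(p)$. Assigning $i$ to $\tau$ and everyone else according to $a$ shows that $y(q)\ge z_0(q)+y(p)-z_1(p)$.

Suppose $j\ge1$, and let $M$ attain $m_j(q)$. It involves at most $2^{j-1}$ workers and at most $2^{j-1}-1$ tasks other than $\tau$. Let $N$ be the set of pairs of $a$ that share a worker or a task with $M$. Then $N$ has at most $2^j-1$ ordinary pairs, so its value under $p$ is at most $m_{j+1}(p)$. Replacing $N$ by $M$ in $a$ gives a partial assignment, and therefore
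$$y(q)\ge m_j(q)+y(p)-m_{j+1}(p).$$
Since also $y(q)/n\le y(p)/n+y(q)-y(p)$, the lemma follows. ∎

*Two problems.* Let $p^*$ have ones in column $\tau$ and zeros elsewhere. Let $q^*=D(b,(1/n,\dots,1/n))$, where the assignment $b$ avoids $\tau$ if $|T|>n$. Both problems have output one, and
$$z_j(p^*)=1\ \ (j\ge0),\qquad z_0(q^*)=0,\qquad z_j(q^*)\le\frac{2^{j-1}}n\ \ (j\ge1).\tag{5}$$

*The rule.* Let $\psi:\mathbb R_+\to\mathbb R_+$ be nondecreasing and $\Lambda$-Lipschitz, where $\Lambda\ge1$, with $\psi(\xi)\le\xi$ and $\psi(1)=1$. Let $0\le\delta\le\min\{\varepsilon,1/(\kappa\Lambda)\}$. Define
$$F(p)=\sum_{j=0}^{\kappa-1}\psi(z_j(p)),\qquad f(p)=\delta\max\{0,F(p)-F(q^*)\}.$$
Then $f$ is nondecreasing and $0\le f\le\delta\kappa y\le y$.

If $p\leqq q$, Lemma 4 gives
$$F(q)\le\sum_{j=1}^{\kappa}\psi(z_j(p))+\kappa\Lambda\bigl(y(q)-y(p)\bigr)\le F(p)+y(p)+\kappa\Lambda\bigl(y(q)-y(p)\bigr).$$
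Hence $f(q)-f(p)\le\varepsilon y(p)+y(q)-y(p)$, which we rewrite as
$$y(q)-f(q)\ge(1-\varepsilon)y(p)-f(p).\tag{6}$$

Label two of the workers 1 and 2, and set
$$Q_1(p)=f(p),\qquad Q_2(p)=\inf_{q\geqq p}\bigl(y(q)-f(q)\bigr),\qquad Q_i(p)=0\ \text{ for }i\ne1,2.$$
The function $Q_2$ is nonnegative. It is nondecreasing because raising $p$ shrinks the set over which the infimum is taken. Taking $q=p$ shows that $Q_I(p)\le y(p)$, and (6) shows that $Q_I(p)\ge(1-\varepsilon)y(p)$.

By Lemma 2, the rescaling $R$ of $Q$ is admissible. It satisfies $R_1(q^*)=0$ and $R_1(p^*)\ge f(p^*)$. Therefore
$$V\ge R_1(p^*)-R_1(q^*)\ge\delta\bigl(\kappa-F(q^*)\bigr).\tag{7}$$

*The general lower bound.* Take $\psi(\xi)=\xi$, $\Lambda=1$, and $\delta=\min\{\varepsilon,1/\kappa\}$. By (5), $F(q^*)\le(2^{k+1}-1)/n<2$. So (7) gives $V\ge(\kappa-2)\delta$.

*The exact value.* Suppose $\varepsilon\le1/(n\kappa)$. Take
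$$\psi(\xi)=\min\{1,\max\{0,n\xi-n+1\}\},\qquad\Lambda=n,\qquad\delta=\varepsilon.$$
This $\psi$ vanishes on $[0,1-1/n]$. Let $j<\kappa$. If $n$ is not a power of two, then (5) gives $z_j(q^*)\le2^k/n\le1-1/n$. If $|T|>n$, then column $\tau$ of $q^*$ is zero, so $z_j(q^*)\le(2^k-1)/n\le1-1/n$. In either case $F(q^*)=0$. By (7) and Theorem 1(i), $R_1(p^*)-R_1(q^*)=\kappa\varepsilon=V$. ∎

**Remark.** If $|T|=n=2^k$ and $\beta=1$, then $V\le(\kappa-1)\varepsilon$, so the exception in Theorem 2 is needed.

To see this, let $R$ be admissible and $y(p)=y(q)=1$. Egerváry's theorem (Schrijver, 2003, Theorem 17.1) provides $u\in\mathbb R_+^I$ and $v\in\mathbb R_+^T$ with $p_i^t\le u_i+v_t$ for all $i,t$ and $\sum_iu_i+\sum_tv_t=y(p)$. Put $w_i^t=u_i+v_t$. Since $|T|=n$, every assignment has value one under $w$.

Let $d'=D(b,x')$ be a skeleton of $q$, take $b^0$ from Lemma 3 with $J=I$, and let $d$ be the skeleton of $w$ with assignment $b^0$. The plans of $d$ and $d'$ are joined by $k$ moves. As in the proof of Theorem 1,
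$$R_S(p)\le R_S(w)\le R_S(d)+\varepsilon\le R_S(d')+(k+1)\varepsilon\le R_S(q)+(k+1)\varepsilon.$$
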